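\documentclass[12pt,a4paper]{amsart}

\usepackage{amssymb,amsmath,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{theorem}[proposition]{Theorem}
\theoremstyle{definition}
\newtheorem{example}[proposition]{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title[Non-exchangeability vs. general concordance]{Relation between non-exchangeability and general measures of concordance of copulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The values of a measure of concordance on the bivariate copulas with asymmetry $\max|C-C^t|=m$ form an interval $[g(m),h(m)]$, which is known for the classical coefficients. We determine all pairs $(g,h)$ that arise from measures of concordance in the sense of Scarsini. Apart from continuity, monotonicity and normalization, they are characterized by three inequalities. The same problem is solved for weak measures of concordance. We then show that the largest value which a measure of degree at most one, two or three can take on a maximally asymmetric copula is $0$, $\frac12$ or $1$, respectively. Among measures of degree one, Blomqvist's beta and Gini's gamma are each characterized by an extremal property of $h$.
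\end{abstract}

\keywords{Copula; asymmetry or non-exchangeability; measures of concordance; degree of a measure of concordance; exact region}
\subjclass[2020]{Primary: 62H05; Secondary: 60E15, 62H20}

\maketitle

\section{Introduction}

A copula describes the dependence between random variables independently of their marginal distributions. In the bivariate case two of its features are usually examined first: the strength of dependence, expressed by a measure of concordance, and the departure from exchangeability. The two restrict each other, and the restriction depends on the measure chosen. It is therefore useful to know which part of it is due to that choice and which part belongs to the notion of concordance itself.

We first fix the notation. Let $\II=[0,1]$, and let $\CC$ be the compact convex set of bivariate copulas, with the uniform metric and the pointwise order. Its least element is $W(u,v)=\max\{0,u+v-1\}$, its greatest element is $M(u,v)=\min\{u,v\}$, and $\Pi(u,v)=uv$. For $C\in\CC$ we write
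\[
C^t(u,v)=C(v,u),\qquad C^\sigma(u,v)=u-C(u,1-v),
\]
and we denote the survival copula by $\widehat C$ and the mass distribution by $\lambda_C$. The \emph{asymmetry} of $C$ is $\mu_\infty(C)=\max|C-C^t|$. It ranges over $[0,\frac13]$, see \cite{KlMe,N}.

Kokol Bukov\v{s}ek, Ko\v{s}ir, Moj\v{s}kerc and Omladi\v{c} \cite{KKMO} computed the \emph{boundary functions}
\[
g_\kappa(m)=\min_{\mu_\infty(C)=m}\kappa(C),\qquad h_\kappa(m)=\max_{\mu_\infty(C)=m}\kappa(C)
\]
when $\kappa$ is Spearman's rho, Kendall's tau, Gini's gamma, Blomqvist's beta or Spearman's footrule. They closed with two observations. First, in all five cases the bounds are attained at the same two copulas. Second, high asymmetry makes all of these coefficients negative except Kendall's tau, which is also the only one of them that is quadratic rather than affine. Asymmetry has since been compared with measures of functional dependence \cite{GrTr} and with radial asymmetry \cite{KKMO2}, and many exact regions between concordance coefficients are known, e.g.\ \cite{KLMS,ScPaTr}. Each of these papers treats coefficients fixed in advance.

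We ask the inverse question: \emph{which pairs of functions are the boundary functions of some measure of concordance?} To our knowledge it has not been considered before. The answer is that continuous functions $g,h\colon[0,\frac13]\to[-1,1]$, with $g$ nondecreasing, $h$ nonincreasing and $h(0)=1$, occur if and only if
\begin{align}
|h(m)|+g(m)&\le0 &&\text{for } 0\le m\le\tfrac13,\tag{R1}\label{R1}\\
h(m)+g(2m)&\ge0 &&\text{for } 0\le m\le\tfrac16,\tag{R2}\label{R2}\\
h(m)+h(1-3m)&\ge0 &&\text{for } \tfrac29\le m\le\tfrac14,\tag{R3}\label{R3}
\end{align}
and that no other pairs occur.

We also examine the two observations of \cite{KKMO}. The second one is explained by the degree: the best upper bound for $h_\kappa(\frac13)$ is $0$ for affine measures of concordance, $\frac12$ for quadratic ones and $1$ for cubic ones. The first one holds for affine measures whose representing measure is unimodal in the direction of the main diagonal, but it fails for van der Waerden's coefficient. Finally, every affine measure of concordance satisfies $h_\kappa(\frac14)\ge0$ and $\lim_{m\to0}(1-h_\kappa(m))/m^2\le8$. Among affine measures, equality holds in the first inequality only for Blomqvist's beta and in the second only for Gini's gamma.

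Section 2 describes the extremal copulas and the order relations among them. Section 3 recalls the facts on measures of concordance that we use, and Section 4 evaluates and prescribes such measures at the extremal copulas. The classification is given in Section 5 (Theorem \ref{th:main}, and Theorem \ref{th:weak} for weak measures). Section 6 treats the degree (Theorem \ref{th:degree}), and Section 7 treats affine measures (Theorems \ref{th:beta} and \ref{th:gamma}, Proposition \ref{prop:location}). Section 8 concludes.

\section{Extremal copulas with given asymmetry}

For $p,r,s,q\ge0$ with $p+r+s+q=1$ let
\begin{equation}\label{eq:B}
B_{p,r,s,q}(u,v)=\min\bigl\{M(u,v),\max\{p,\,u-r,\,v-s,\,u+v-1+q\}\bigr\}.
\end{equation}
This is the upper bound of \cite[Theorem 3.2.3]{Nels}. It is the straight shuffle of $M$ that interchanges the adjacent intervals $[p,p+r]$ and $[p+r,1-q]$. Since copulas are nondecreasing and $1$-Lipschitz in each variable, every $C\in\CC$ satisfies
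\begin{equation}\label{eq:test}
C\le B_{p,r,s,q}\quad\Longleftrightarrow\quad C(p+r,p+s)\le p.
\end{equation}
Substitution in \eqref{eq:B} gives $B_{p,r,s,q}^t=B_{p,s,r,q}$, $\widehat B_{p,r,s,q}=B_{q,s,r,p}$ and
\begin{equation}\label{eq:Bsigma}
B_{p,r,s,q}^\sigma(u,v)=\max\bigl\{W(u,v),\min\{u-p,\,r,\,u+v-1+s,\,v-q\}\bigr\}.
\end{equation}

\begin{lemma}\label{lem:order}
Let $B=B_{p,r,s,q}$ and $B'=B_{p',r',s',q'}$.
\begin{enumerate}
\item[(a)] If $p\le p'$, $r\ge r'$, $s\ge s'$ and $q\le q'$, then $B\le B'$. The converse holds when $r's'>0$.
\item[(b)] $(B')^\sigma\le B$ if and only if at least one of the inequalities $r\le p'$, $s\le q'$, $r'\le p$, $s'\le q$ holds.
\item[(c)] $\Pi\le B$ if and only if $rs\le pq$.
\end{enumerate}
\end{lemma}

\begin{proof}
{\bf (a):} The first claim is clear from \eqref{eq:B}. If $r's'>0$, then $M>p'$ at the point $(p'+r',p'+s')$. So by \eqref{eq:test} the inequality $B\le B'$ means that
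\[
\max\{p,\ p'+r'-r,\ p'+s'-s,\ p'-q'+q\}\le p'.
\]

{\bf (b):} We have $W(p+r,p+s)=\max\{0,p-q\}\le p$. By \eqref{eq:test} and \eqref{eq:Bsigma}, the inequality $(B')^\sigma\le B$ is therefore equivalent to
\[
\min\{r-p',\ r'-p,\ s'-q,\ s-q'\}\le0 .
\]

{\bf (c):} Use \eqref{eq:test} and $(p+r)(p+s)=p-pq+rs$.
\end{proof}

Fix $m\in[0,\frac13]$, put $p_m=\frac12(1-3m)$, and define
\begin{align*}
H_{m,p}&=B_{p,\,2m,\,m,\,1-3m-p}\quad(0\le p\le 2p_m),\\
G_{m,p}&=B_{p,\,m,\,m,\,1-2m-p}\quad(0\le p\le p_m).
\end{align*}
Let $\HH_m$ consist of all $H_{m,p}$ and their transposes, and let $\GG_m$ consist of all $G_{m,p}$ and their survival copulas. Thus $\HH_0=\GG_0=\{M\}$. We have
\begin{equation}\label{eq:sym}
\widehat H_{m,p}^{\,t}=H_{m,2p_m-p},\qquad G_{m,p}^t=G_{m,p},\qquad (\widehat G_{m,p})^\sigma=(G_{m,p}^\sigma)^t .
\end{equation}
Hence each of the sets $\HH_m$, $\GG_m$ and $\GG_m^\sigma=\{G^\sigma: G\in\GG_m\}$ is a union of \emph{direct orbits} $\{C,C^t,\widehat C,\widehat C^t\}$.

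The copulas $H_{m,p}$ and $G_{m,p}^\sigma$ are the local Fr\'echet--Hoeffding bounds $\overline C^{(a,b)}_m$ and $\underline C^{(a,b)}_m$ of \cite{KKMO} at the points
\begin{equation}\label{eq:points}
(a,b)=(p+m,p+2m)\quad\text{and}\quad (a,b)=(p+m,1-p-m),
\end{equation}
respectively. For $p=0$ these points are the vertices called $R$ and $T$ there. For $p=p_m$ both are the vertex $U=(\frac{1-m}2,\frac{1+m}2)$. The next statement is a form of \cite[Theorem 2]{KKMO} that uses only the points \eqref{eq:points}.

\begin{proposition}\label{prop:sandwich}
Let $m\in[0,\frac13]$.
\begin{enumerate}
\item[(a)] The copulas $H_{m,p}$, the copulas $G_{m,p}^\sigma$, and the convex combinations of $H_{m,p_m}$ and $G_{m,p_m}^\sigma$ all have asymmetry $m$.
\item[(b)] If $\mu_\infty(C)\ge m$, then $G^\sigma\le C\le H$ for some $G\in\GG_m$ and $H\in\HH_m$.
\end{enumerate}
\end{proposition}

\begin{proof}
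{\bf (a):} By \eqref{eq:B} and \eqref{eq:Bsigma} we have $M-m\le H_{m,p}\le M$ and $W\le G^\sigma_{m,p}\le W+m$. So these copulas have asymmetry at most $m$. Each satisfies $C(a,b)-C(b,a)=m$ at its point in \eqref{eq:points}. For $p=p_m$ the two points coincide, so both properties pass to convex combinations.

{\bf (b):} We may assume $m>0$. After replacing $C$ by a member of its direct orbit, we have $C(a,b)-C(b,a)\ge m$ at a point with $a<b$ and $a+b\le1$. Then
\[
a\ge C(a,b)\ge m\quad\text{and}\quad b-a\ge C(a,b)-C(a,a)\ge m,
\]
so $p=a-m$ lies in $[0,p_m]$. Moreover,
\[
C(a+m,a)\le C(b,a)\le p,\qquad C^\sigma(a,a)\le a-C(a,b)\le p .
\]
By \eqref{eq:test} we get $C\le H_{m,p}$ and $C^\sigma\le G_{m,p}$. The latter means $G_{m,p}^\sigma\le C$.
\end{proof}

\section{Preliminaries on measures of concordance}

The maps $C\mapsto C^t$ and $C\mapsto C^\sigma$ generate an action $C\mapsto C^\xi$ of the symmetry group $D_4$ of the square. Let $\chi\colon D_4\to\{\pm1\}$ be the character with $\chi(t)=1$ and $\chi(\sigma)=-1$. A symmetry $\xi$ preserves the order on $\CC$ if $\chi(\xi)=1$ and reverses it otherwise.

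A \emph{measure of concordance} \cite{Scar} is a continuous nondecreasing map $\kappa\colon\CC\to[-1,1]$ such that
\[
\kappa(M)=1,\qquad \kappa(C^t)=\kappa(C),\qquad \kappa(C^\sigma)=-\kappa(C).
\]
If the last condition is replaced by its consequence $\kappa(\Pi)=0$, we speak of a \emph{weak measure of concordance}. This is the version of Liebscher's notion \cite{Lieb} used in \cite{KKMO}, and it includes Spearman's footrule. We always use the word ``weak'' when such measures are allowed. Spearman's $\rho$, Kendall's $\tau$, Gini's $\gamma$ and Blomqvist's $\beta$ are measures of concordance. Two independent observations from $B_{p,r,s,q}$ are discordant with probability $2rs$, so
\begin{equation}\label{eq:tau}
\tau(B_{p,r,s,q})=1-4rs .
\end{equation}

Averaging over $D_4$ is a familiar way to construct measures of concordance, cf.\ \cite{EdTa,Mans}. If $f\colon\CC\to\RR$ is continuous and nondecreasing, then so is
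\begin{equation}\label{eq:average}
\widetilde f(C)=\frac18\sum_{\xi\in D_4}\chi(\xi)f(C^\xi),
\end{equation}
and $\widetilde f(C^\xi)=\chi(\xi)\widetilde f(C)$. So $\widetilde f$ is a measure of concordance as soon as $\widetilde f(M)=1$.

A measure of concordance has \emph{degree at most $n$} if $x\mapsto\kappa(xC+(1-x)D)$ is a polynomial of degree at most $n$ on $\II$ for all $C,D\in\CC$. Degree one means that $\kappa$ is affine. We use two known results.

Edwards and Taylor \cite[Theorem 1]{EdTa} proved that every measure of degree one has the form
\begin{equation}\label{eq:ET}
\kappa(C)=\int(C-\Pi)\,d\nu_\kappa
\end{equation}
for a unique $D_4$-invariant nonnegative Borel measure $\nu_\kappa$ on $(0,1)^2$ with $\int(M-\Pi)\,d\nu_\kappa=1$. In particular, $\nu_\kappa$ is finite on compact subsets of $(0,1)^2$. We have $\nu_\rho=12\lambda_\Pi$ and $\nu_\gamma=4(\lambda_M+\lambda_W)$, while $\nu_\beta$ is an atom of mass $4$ at $(\frac12,\frac12)$.

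Koike and Tsunekawa \cite[Propositions 3.2 and 3.5]{KoTs} proved that every measure of degree at most two has the form $\kappa(C)=K(C,C)$. Here $K\colon\CC\times\CC\to\RR$ is symmetric, it is affine and nondecreasing in each argument, and
\begin{equation}\label{eq:K}
K(C^\xi,D^\xi)=\chi(\xi)K(C,D)\quad\text{for all }\xi\in D_4 .
\end{equation}

\section{Measures of concordance at the extremal copulas}

\begin{proposition}\label{prop:range}
Let $\kappa$ be a weak measure of concordance. Its values on the copulas with asymmetry $m$ fill the interval $[g_\kappa(m),h_\kappa(m)]$, where
\begin{equation}\label{eq:gh}
g_\kappa(m)=\min_{G\in\GG_m}\kappa(G^\sigma),\qquad h_\kappa(m)=\max_{H\in\HH_m}\kappa(H).
\end{equation}
Both functions are continuous, $g_\kappa$ is nondecreasing, $h_\kappa$ is nonincreasing, and $h_\kappa(0)=1$. If $\kappa$ is a measure of concordance, then
\begin{equation}\label{eq:gh2}
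-g_\kappa(m)=\max_{0\le p\le p_m}\kappa(G_{m,p}),\qquad h_\kappa(m)=\max_{0\le p\le p_m}\kappa(H_{m,p}).
\end{equation}
\end{proposition}

\begin{proof}
Proposition \ref{prop:sandwich} gives \eqref{eq:gh}. It also shows that these two numbers are the extreme values of $\kappa$ on $\{C:\mu_\infty(C)\ge m\}$, which gives monotonicity. For continuity, write $p=xp_m$, so that the extrema are taken over fixed compact intervals of $x$. The copulas listed in Proposition \ref{prop:sandwich}(a) form a connected set. By \eqref{eq:sym} this set contains each member of $\HH_m\cup\GG_m^\sigma$ or its transpose, so all intermediate values are attained. Finally, \eqref{eq:gh2} follows from \eqref{eq:gh} and \eqref{eq:sym}.
\end{proof}

To go in the opposite direction we must extend values prescribed at the extremal copulas to all of $\CC$. The following lemma is a special case of Nachbin's extension theorem \cite{Nach}. We include a short proof modelled on McShane's formula \cite{McSh}. Put
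\[
\delta(D,C)=\max_{\II^2}(D-C)\ge0 ,
\]
so that $\delta(D,C)=0$ exactly when $D\le C$.

\begin{lemma}\label{lem:ext}
Let $\Gamma\subseteq\CC\times\RR$ be nonempty and compact. Suppose that
\begin{equation}\label{eq:consistent}
(D,x),(E,y)\in\Gamma\ \text{ and }\ D\le E\quad\Longrightarrow\quad x\le y .
\end{equation}
Then there is a continuous nondecreasing $f\colon\CC\to\RR$ with $f(E)=y$ for all $(E,y)\in\Gamma$.
\end{lemma}

\begin{proof}
For $d\ge0$ let $\omega_0(d)$ be the maximum of $x-y$ over all $(D,x),(E,y)\in\Gamma$ with $\delta(D,E)\le d$. This function is nonnegative, bounded and nondecreasing. By compactness and \eqref{eq:consistent}, $\omega_0(d)\to\omega_0(0)=0$ as $d\to0$. Hence $\omega(d)=\int_1^2\omega_0(zd)\,dz$ is continuous and nondecreasing, with $\omega\ge\omega_0$ and $\omega(0)=0$. The function
\[
f(C)=\max_{(D,x)\in\Gamma}\bigl(x-\omega(\delta(D,C))\bigr)
\]
is continuous and nondecreasing. For $(E,y)\in\Gamma$ the choice $(D,x)=(E,y)$ gives $f(E)\ge y$, and $\omega\ge\omega_0$ gives $f(E)\le y$.
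\end{proof}

\section{Relations between a general measure of concordance and asymmetry}

Call a pair of functions $g,h\colon[0,\frac13]\to[-1,1]$ \emph{regular} if both are continuous, $g$ is nondecreasing, $h$ is nonincreasing and $h(0)=1$.

\begin{lemma}\label{lem:nec}
The boundary functions $g,h$ of a measure of concordance satisfy \eqref{R1}--\eqref{R3}.
\end{lemma}

\begin{proof}
We use \eqref{eq:gh2}. By Lemma \ref{lem:order}(a) we have $H_{m,p}\le G_{m,p}$ for $p\le p_m$, so $h\le-g$. Together with $g\le h$ this gives \eqref{R1}. Similarly, $G_{2m,p}\le H_{m,p}$ for $m\le\frac16$ and $p\le p_{2m}$, which gives \eqref{R2}.

Let $\frac29\le m\le\frac14$ and $m'=1-3m\in[\frac14,\frac13]$. The condition $s'\le q$ of Lemma \ref{lem:order}(b) shows that $H_{m',0}^\sigma\le H_{m,0}$. Therefore
\[
h(m)+h(m')\ge\kappa(H_{m,0})+\kappa(H_{m',0})\ge0 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:suf}
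Let $(g,h)$ be a regular pair satisfying \eqref{R1}--\eqref{R3}. There is a measure of concordance which, for every $m$, equals $h(m)$ on $\HH_m$ and $-g(m)$ on $\GG_m$.
\end{lemma}

\begin{proof}
Put $k=-g$. Both $h$ and $k$ are nonincreasing, and $h(0)=k(0)=1$ by \eqref{R1}. Let
\[
\Gamma_+=\bigcup_{0\le m\le1/3}\bigl(\HH_m\times\{h(m)\}\bigr)\cup\bigl(\GG_m\times\{k(m)\}\bigr)
\]
and $\Gamma=\Gamma_+\cup\{(B^\sigma,-x):(B,x)\in\Gamma_+\}$. The set $\Gamma$ is compact, and it is invariant under the maps $(C,x)\mapsto(C^\xi,\chi(\xi)x)$.

We verify \eqref{eq:consistent}. Take $(B,x),(B',x')\in\Gamma_+$, with parameters $m$ and $m'$, and write $B$ and $B'$ as in Lemma \ref{lem:order}. There are four kinds of order relations to consider.

Case 1: $B\le B'$. We need $x\le x'$. If $m'=0$, then $x'=1$ and we are done. Otherwise Lemma \ref{lem:order}(a) gives $r\ge r'$ and $s\ge s'$, and in particular $m\ge m'$. If both copulas are of type $\HH$, or both are of type $\GG$, the claim follows by monotonicity. If $B\in\HH_m$ and $B'\in\GG_{m'}$, then $h(m)\le k(m)\le k(m')$ by \eqref{R1}. If $B\in\GG_m$ and $B'\in\HH_{m'}$, then $m\ge\max\{r',s'\}=2m'$, so $k(m)\le k(2m')\le h(m')$ by \eqref{R2}.

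Case 2: $(B')^\sigma\le B^\sigma$. This is equivalent to $B\le B'$, so $-x'\le-x$ by Case 1.

Case 3: $B\le(B')^\sigma$. This cannot happen. Indeed, $rs$ and $r's'$ are at most $\frac29$, so \eqref{eq:tau} gives $\tau(B)>0>\tau((B')^\sigma)$.

Case 4: $(B')^\sigma\le B$. We need $x+x'\ge0$. Both numbers are at least $h(\frac13)$. If one of the copulas is of type $\GG$, its value is at least $k(\frac13)$, and $h(\frac13)+k(\frac13)\ge0$ by \eqref{R1}. So let $B\in\HH_m$ and $B'\in\HH_{m'}$. Then $r,s\ge m$ and $p,q\le1-3m$, and likewise for $B'$. Lemma \ref{lem:order}(b) implies that
\[
3m+m'\le1\quad\text{or}\quad m+3m'\le1 .
\]
This condition and the claim are symmetric in $m$ and $m'$, so assume $m\le m'$. Then $3m+m'\le1$ in either case, and hence $m\le\frac14$. The number $m_0=\max\{m,\frac29\}$ lies in $[\frac29,\frac14]$ and satisfies $m'\le1-3m_0$. By \eqref{R3},
\[
h(m)+h(m')\ge h(m_0)+h(1-3m_0)\ge0 .
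\]

Now take $f$ from Lemma \ref{lem:ext} and form $\widetilde f$ by \eqref{eq:average}. The invariance of $\Gamma$ gives $\widetilde f(C)=x$ for all $(C,x)\in\Gamma$. In particular $\widetilde f(M)=1$, so $\widetilde f$ is the required measure.
\end{proof}

The two lemmas and Proposition \ref{prop:range} give the classification.

\begin{theorem}\label{th:main}
A subset of the plane equals $\{(\mu_\infty(C),\kappa(C)):C\in\CC\}$ for some measure of concordance $\kappa$ if and only if it has the form
\[
\{(m,x):\ 0\le m\le\tfrac13,\ g(m)\le x\le h(m)\},
\]
where $(g,h)$ is a regular pair satisfying \eqref{R1}, \eqref{R2} and \eqref{R3}.
\end{theorem}

None of the three conditions can be omitted. The regular pairs $(g(m),h(m))$ given by
\[
(3m-1,\ 1),\qquad(-1,\ 1-3m),\qquad\bigl(-1,\ \max\{-1,\min\{1,5-24m\}\}\bigr)
\]
violate only \eqref{R1}, only \eqref{R2} and only \eqref{R3}, respectively.

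\begin{corollary}\label{cor:universal}
Let $\kappa$ be a measure of concordance. If $\kappa$ attains a value $x\ge0$ at asymmetry $m$, then it also attains $-x$ at asymmetry $m$. It attains the value $0$ at every asymmetry $m\le\frac14$.
\end{corollary}

\begin{proof}
By \eqref{R1} we have $g_\kappa(m)\le-h_\kappa(m)\le-x\le h_\kappa(m)$. For the second claim, $g_\kappa\le0$ by \eqref{R1} and $h_\kappa(\frac14)\ge0$ by \eqref{R3}.
\end{proof}

The measure constructed in Lemma \ref{lem:suf} need not have finite degree. Up to approximation, however, this makes no difference.

\begin{corollary}\label{cor:poly}
Every regular pair satisfying \eqref{R1}--\eqref{R3} is a uniform limit of pairs of boundary functions of measures of concordance of finite degree.
\end{corollary}

\begin{proof}
It suffices to approximate a measure of concordance $\kappa$ uniformly by measures of finite degree. Let $0<\varepsilon<\frac13$. By compactness and monotonicity there is $L>0$ with $\kappa(D)-\kappa(C)\le\varepsilon+L\delta(D,C)$ for all $C,D$. Choose a finite grid $A\subset\II^2$ containing $(0,0)$ such that $\delta(D,C)\le\max_A(D-C)+\varepsilon/L$ for all $C,D$. The function
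\[
F(x)=\max_{D\in\CC}\Bigl(\kappa(D)-L\max_{a\in A}\bigl(D(a)-x_a\bigr)\Bigr),\qquad x\in\II^A,
\]
is continuous and nondecreasing in each variable, and $\kappa(C)\le F(C|_A)\le\kappa(C)+2\varepsilon$. Let $F_1$ be a tensor product Bernstein polynomial of $F$ with $|F_1-F|\le\varepsilon$. It is again nondecreasing in each variable. For $f(C)=F_1(C|_A)$ we have $|\widetilde f-\kappa|\le3\varepsilon$. So $\widetilde f/\widetilde f(M)$ is a measure of concordance of finite degree, and it tends to $\kappa$ uniformly as $\varepsilon\to0$.
\end{proof}

For weak measures the reflection axiom is replaced by a comparison with $\Pi$. The two constants that appear are the known maximal asymmetries of positively and of negatively quadrant dependent copulas \cite{DBDMMe,DuPa}.

\begin{theorem}\label{th:weak}
Functions $g,h$ are the boundary functions of a weak measure of concordance if and only if they form a regular pair with
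\[
g\le h\qquad\text{and}\qquad g(\sqrt5-2)\le0\le h(3-2\sqrt2).
\]
\end{theorem}

\begin{proof}
By Lemma \ref{lem:order}(c), some member of $\HH_m$ lies above $\Pi$ if and only if $2m^2\le p_m^2$, that is, $m\le3-2\sqrt2$. Likewise, some $G\in\GG_m$ satisfies $G^\sigma\le\Pi$ if and only if $m^2\le p_m(p_m+m)$, that is, $m\le\sqrt5-2$. Necessity now follows from Proposition \ref{prop:range}.

Conversely, let $\Gamma$ consist of $(\Pi,0)$, the pairs $(H,h(m))$ with $H\in\HH_m$, and the pairs $(G^\sigma,g(m))$ with $G\in\GG_m$, for all $m$. We check \eqref{eq:consistent}. Relations between two copulas of the same type are handled by Lemma \ref{lem:order}(a) and monotonicity. The relations $H\le\Pi$, $\Pi\le G^\sigma$ and $H\le G^\sigma$ are excluded by \eqref{eq:tau}. The relations $\Pi\le H$ and $G^\sigma\le\Pi$ are handled by the preceding paragraph. For $G^\sigma\le H$ we use $\max g=g(\frac13)\le h(\frac13)=\min h$. With $f$ from Lemma \ref{lem:ext}, the map $\kappa(C)=\frac12(f(C)+f(C^t))$ takes values in $[g(0),1]$ and is a weak measure of concordance. By \eqref{eq:gh} its boundary functions are $g$ and $h$.
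\end{proof}

\section{Relations between the degree and maximal asymmetry}

Let $Z=H_{1/3,0}=B_{0,2/3,1/3,0}$. This is the shuffle of $M$ supported on $v\equiv u+\frac13\pmod 1$. By \eqref{eq:gh2}, every measure of concordance satisfies
\begin{equation}\label{eq:Z}
h_\kappa(\tfrac13)=\kappa(Z).
\end{equation}
We compare $Z$ with two symmetric copulas. The first is $S=\frac12(Z+Z^t)$. For the second, let
\[
\Omega=\{(u,v):|u-v|<\tfrac13,\ |u+v-1|<\tfrac23\}
\]
be the open rectangle with vertices $(0,\frac13)$, $(\frac13,0)$, $(1,\frac23)$ and $(\frac23,1)$. Let $N$ be the distribution function of the uniform distribution on its boundary. The sides have slopes $\pm1$, and almost every horizontal or vertical line through $\II^2$ meets the boundary twice. So $N$ is a copula, and clearly $N^t=N$.

\begin{lemma}\label{lem:SN}
\begin{enumerate}
\item[(a)] $N+N^\sigma=S+S^\sigma$.
\item[(b)] $Z\le N$.
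\item[(c)] $S\le S^\sigma$. The inequality is strict exactly on the union of the images of $\Omega$ under $D_4$.
\end{enumerate}
\end{lemma}

\begin{proof}
{\bf (a):} Each of the four copulas is concentrated on four segments, with density $\frac12$ with respect to $du$ on each. The segments are cut from the following lines by $\II^2$:
\[
\begin{array}{ll}
S: & v-u=\pm\frac13,\quad v-u=\pm\frac23;\\[1mm]
S^\sigma: & u+v-1=\pm\frac13,\quad u+v-1=\pm\frac23;\\[1mm]
N: & v-u=\pm\frac13,\quad u+v-1=\pm\frac23;\\[1mm]
N^\sigma: & u+v-1=\pm\frac13,\quad v-u=\pm\frac23 .
\end{array}
\]
Both sums thus involve the same eight segments.

{\bf (b):} By \eqref{eq:B},
\[
Z(u,v)=\max\bigl\{W(u,v),\ \min\{u,v-\tfrac13\},\ \min\{u-\tfrac23,v\}\bigr\}.
\]
A random vector $(X,Y)$ with copula $N$ and uniform margins satisfies $|X-Y|\le\frac13$. Hence $N(u,v)\ge\min\{u,v-\frac13\}$ and $N(u,v)\ge\min\{u-\frac13,v\}$.

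{\bf (c):} The function $F=S^\sigma-S$ is symmetric by the list in (a). Since $F(u,v)=u-S(u,1-v)-S(u,v)$, it is also invariant under $v\mapsto1-v$. So it is $D_4$-invariant, and it suffices to consider $u\le v\le\frac12$. Writing $x^+=\max\{x,0\}$, we read off from the segments that
\begin{align*}
2S(u,v)&=\min\{u,(v-\tfrac13)^+\}+(u-\tfrac13)^+,\\
2S^\sigma(u,v)&=\bigl(\min\{u,\tfrac13\}+\min\{v,\tfrac13\}-\tfrac13\bigr)^++(u+v-\tfrac23)^+ .
\end{align*}
Therefore
\[
2F(u,v)=\begin{cases}
(u+v-\frac13)^+; & \text{if } v\le\frac13,\\
(u-v+\frac13)^++(u+v-\frac23)^+; & \text{if } u\le\frac13\le v,\\
\frac13; & \text{if } \frac13\le u .
\end{cases}
\]
In the triangle $u\le v\le\frac12$, the inequality $u+v>\frac23$ implies $v-u<\frac13$. So $F\ge0$ there, and $F>0$ exactly when $u+v>\frac13$ and $v-u<\frac13$, that is, on $\Omega$. The only other image of $\Omega$ meets the triangle in the set $u+v>\frac23$, which is contained in $\Omega$.
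\end{proof}

The next example supplies the extremal measures.

\begin{example}\label{ex:three}
For $C\in\CC$ put
\begin{align*}
e_1&=12\,C(\tfrac16,\tfrac12)-1, & e_2&=12\,C(\tfrac56,\tfrac12)-5,\\
e_3&=12\,C(\tfrac12,\tfrac16)-1, & e_4&=12\,C(\tfrac12,\tfrac56)-5 .
\end{align*}
The vector $e$ lies in $[-1,1]^4$ and is nondecreasing in $C$. It equals $(1,1,1,1)$ for $C=M$ and $(1,-1,-1,1)$ for $C=Z$. Transposition sends it to $(e_3,e_4,e_1,e_2)$, and $\sigma$ sends it to $(-e_1,-e_2,-e_4,-e_3)$. Hence the polynomials
\[
P_1=\sum_ie_i,\qquad P_2=(e_1-e_2)(e_4-e_3),\qquad P_3=\sum_{i<j<l}e_ie_je_l
\]
are invariant under transposition and change sign under $\sigma$. Define
\[
\kappa_1=\tfrac14P_1,\qquad \kappa_2=\tfrac14P_1+\tfrac18P_2,\qquad \kappa_3=\tfrac38P_1+\tfrac14P_2-\tfrac18P_3 .
\]
These are affine in each $e_i$, so monotonicity may be checked on the vertices of the cube. Their values there are:
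\[
\renewcommand{\arraystretch}{1.2}
\begin{array}{c|ccccc}
\#\{i:e_i=1\}&0&1&2&3&4\\ \hline
\kappa_1&-1&-\frac12&0&\frac12&1\\
\kappa_2&-1&-\frac12&0\text{ or }\pm\frac12&\frac12&1\\
\kappa_3&-1&-1&0\text{ or }\pm1&1&1
\end{array}
\]
So $\kappa_n$ is a measure of concordance of degree at most $n$. At $Z$ we have $P_1=P_3=0$ and $P_2=4$. Thus $\kappa_1(Z)=0$, $\kappa_2(Z)=\frac12$ and $\kappa_3(Z)=1$.
\end{example}

\begin{theorem}\label{th:degree}
Let $\kappa$ be a measure of concordance of degree at most $n$, and let $\mu_\infty(C)=\frac13$. Then
\[
\kappa(C)\le\begin{cases}0;&\text{if } n=1,\\ \frac12;&\text{if } n=2,\\ 1;&\text{if } n\ge3 .\end{cases}
\]
Each bound is attained for a suitable $\kappa$ and $C$.
\end{theorem}

\begin{proof}
By \eqref{eq:Z} it suffices to take $C=Z$. If $n=1$, then Lemma \ref{lem:SN}(c) gives
\begin{equation}\label{eq:lin}
\kappa(Z)=\kappa(S)=\tfrac12\bigl(\kappa(S)-\kappa(S^\sigma)\bigr)\le0 .
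\end{equation}
Let $n=2$, and let $K$ be as in Section 3. By \eqref{eq:K} we have $K(Z^t,N)=K(Z,N)$. We also have $K(N^\sigma,N)=-K(N,N^\sigma)$, so $K(N^\sigma,N)=0$ by symmetry. Using parts (b), (c) and (a) of Lemma \ref{lem:SN} in this order, we obtain
\begin{align*}
\kappa(Z)\le K(Z,N)=K(S,N)&\le K\Bigl(\frac{S+S^\sigma}2,N\Bigr)\\
&=K\Bigl(\frac{N+N^\sigma}2,N\Bigr)=\frac{\kappa(N)}2\le\frac12 .
\end{align*}
The third bound is trivial. Sharpness follows from Example \ref{ex:three}.
\end{proof}

\begin{corollary}\label{cor:sign}
\begin{enumerate}
\item[(a)] A measure of concordance $\kappa$ of degree one is negative on all copulas with asymmetry sufficiently close to $\frac13$ if and only if $\nu_\kappa(\Omega)>0$.
\item[(b)] There is a measure of concordance of degree three which attains every value in $[-1,1]$ at every asymmetry $m\in[0,\frac13]$. No measure of smaller degree does so.
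\end{enumerate}
\end{corollary}

\begin{proof}
By \eqref{eq:ET} and \eqref{eq:lin}, $h_\kappa(\frac13)=-\frac12\int(S^\sigma-S)\,d\nu_\kappa$. So (a) follows from Lemma \ref{lem:SN}(c), the invariance of $\nu_\kappa$ and the continuity of $h_\kappa$. For $\kappa_3$ we have $h\equiv1$, and hence $g\equiv-1$ by \eqref{R1}. Together with Theorem \ref{th:degree} this proves (b).
\end{proof}

\section{Relations between measures of degree one and asymmetry}

By Corollary \ref{cor:universal}, an asymmetry of at most $\frac14$ never forces a measure of concordance to be negative. Any larger asymmetry forces Blomqvist's beta to be negative, since $h_\beta(m)=1-4m$ on $[\frac14,\frac13]$ by \cite[Section 9]{KKMO}. No other affine measure has this property.

\begin{theorem}\label{th:beta}
If $\kappa$ is a measure of concordance of degree one and $\kappa\ne\beta$, then $h_\kappa(\frac14)>0$.
\end{theorem}

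\begin{proof}
Let $H=H_{1/4,0}=B_{0,1/2,1/4,1/4}$. Then $H^\sigma\le H$ by Lemma \ref{lem:order}(b), and
\[
2h_\kappa(\tfrac14)\ge2\kappa(H)=\int(H-H^\sigma)\,d\nu_\kappa .
\]
On the set $E=\{(u,v):\frac12\le v\le u<1,\ u>\frac12\}$, formulas \eqref{eq:B} and \eqref{eq:Bsigma} give
\[
H(u,v)\ge\min\{v,\,u+v-\tfrac34\}>\max\{u+v-1,\,v-\tfrac14\}\ge H^\sigma(u,v).
\]
So $h_\kappa(\frac14)\le0$ implies $\nu_\kappa(E)=0$. The images of $E$ under $D_4$ cover the open square except for its center. Hence $\nu_\kappa$ is then concentrated at the center, and the normalization gives $\kappa=\beta$.
\end{proof}

For the remaining results we rewrite \eqref{eq:gh2}. Let $\kappa$ have degree one, and let $(r,s)$ be either $(2m,m)$ or $(m,m)$. For $0\le p\le p_m$ and $q=1-p-r-s$ put $b_p=M-B_{p,r,s,q}$. By \eqref{eq:B},
\begin{equation}\label{eq:bump}
\begin{split}
b_p(u,v)=\bigl(\min\{\,&\min\{u,v\}-p,\ \ p+r+s-\max\{u,v\},\\
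&r-(u-v)^+,\ \ s-(v-u)^+\}\bigr)^+ .
\end{split}
\end{equation}
Let $I(p)=\int b_p\,d\nu_\kappa=1-\kappa(B_{p,r,s,q})$. Then
\begin{equation}\label{eq:I}
\min_{0\le p\le p_m}I(p)=\begin{cases}1-h_\kappa(m);&\text{if }(r,s)=(2m,m),\\ 1+g_\kappa(m);&\text{if }(r,s)=(m,m).\end{cases}
\end{equation}

\begin{theorem}\label{th:gamma}
Let $\kappa$ be a measure of concordance of degree one, and let $\theta\ge0$ be the largest number such that $\nu_\kappa\ge\theta\nu_\gamma$. Then
\[
\lim_{m\to0}\frac{1-h_\kappa(m)}{m^2}=8\theta,\qquad \lim_{m\to0}\frac{1+g_\kappa(m)}{m^2}=4\theta .
\]
Moreover $\theta\le1$, with equality if and only if $\kappa=\gamma$.
\end{theorem}

\begin{proof}
The integral of $M-\Pi$ against the nonnegative measure $\nu_\kappa-\theta\nu_\gamma$ equals $1-\theta$. Since $M-\Pi>0$ on the open square, the last claim follows. By \eqref{eq:I} it remains to show that $\min_pI(p)/(rs)\to4\theta$.

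Let $\Lambda(x)=(\min\{x,\,r+s-x,\,r,\,s\})^+$. Its integral over $\RR$ is $rs$. By \eqref{eq:bump} we have $b_p(u,v)\le\Lambda(u-p)$, with equality when $u=v$, and $b_p(u,v)=0$ when $|u-v|\ge2m$. Since $\nu_\kappa\ge4\theta\lambda_M$, we get $I(p)\ge4\theta rs$ for every $p$.

For the opposite estimate take $J=[a,a']$ with $0<a<a'<\frac12$, and put $D_J=\{(u,u):u\in J\}$. For small $m$ we have $J\subseteq[0,p_m]$, and
\[
E_m=\{(u,v):a\le u\le a'+3m,\ |u-v|\le2m\}
\]
is a compact subset of the open square. The function $\int_Jb_p\,dp$ is at most $rs$ and vanishes outside $E_m$. By Fubini's theorem,
\[
(a'-a)\min_pI(p)\le\int_JI(p)\,dp\le rs\,\nu_\kappa(E_m).
\]
The sets $E_m$ decrease to $D_J$ as $m\downarrow0$. Therefore
\[
\limsup_{m\to0}\frac{\min_pI(p)}{rs}\le c,\qquad\text{where } c=\inf_J\frac{\nu_\kappa(D_J)}{a'-a}.
\]
By the definition of $c$ and the regularity of $\nu_\kappa$, we have $\nu_\kappa\ge c\lambda_M$ on the lower half of the main diagonal. Invariance under $D_4$ gives $\nu_\kappa\ge c(\lambda_M+\lambda_W)=\frac c4\nu_\gamma$. Hence $c\le4\theta$.
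\end{proof}

We finally ask where the extrema in \eqref{eq:gh2} are attained. Use the coordinates $z=\frac12(u+v-1)$ and $y=\frac12(v-u)$, in which the open square is given by $|z|+|y|<\frac12$. The proof below is the sliding interval argument known from Anderson's inequality \cite{And}.

\begin{proposition}\label{prop:location}
Let $\kappa$ be a measure of concordance of degree one with
\[
d\nu_\kappa=w(|z|,y)\,dz\,d\eta(y)+d\nu_0 ,
\]
where $w\ge0$, $\eta$ is a $\sigma$-finite measure, and $\nu_0$ is a measure on the counter-diagonal $z=0$.
\begin{enumerate}
\item[(a)] If $w$ is nonincreasing in its first argument, then both maxima in \eqref{eq:gh2} are attained at $p=0$.
\item[(b)] If $w$ is strictly increasing in its first argument, $\eta$ is the Lebesgue measure, $\nu_0=0$ and $m>0$, then both are attained only at $p=p_m$.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $z_p=\frac12(p-q)$. On $[0,p_m]$ this number is nonpositive and increases with $p$. The minimum of the first two terms in \eqref{eq:bump} is $\frac12(r+s)-|y|-|z-z_p|$, and the other two terms depend only on $y$. So $b_p=\psi(|z-z_p|,y)$, where $\psi$ does not depend on $p$ and is nonincreasing in its first argument. In particular, $\int b_p\,d\nu_0$ is nondecreasing in $p$.

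Fix $y$ and a level $\alpha>0$. The set $\{z:b_p>\alpha\}$ is either empty for all $p$, or an interval $(z_p-\ell,z_p+\ell)$ in the corresponding section of the square, with $\ell>0$ independent of $p$. When $p$ increases to $p'$, the integral of $w(|z|,y)$ over this interval changes by
\[
\int_{z_p}^{z_{p'}}\bigl(w(|x+\ell|,y)-w(|x-\ell|,y)\bigr)\,dx .
\]
For $x<0$ we have $|x+\ell|<|x-\ell|$. So the change is nonnegative in case (a) and negative in case (b). Integrating over $\alpha$ and $y$, we find that $I$ is nondecreasing in case (a) and strictly decreasing in case (b).
\end{proof}

Part (a) covers $\rho$, $\gamma$ and $\beta$, each with a constant $w$. It gives a common reason why their bounds are attained at the vertices $R$ and $T$. Another classical coefficient falls under part (b).

\begin{example}\label{ex:vdw}
Let $Q$ be the standard normal quantile function. Van der Waerden's coefficient $\kappa(C)=\int Q(u)Q(v)\,d\lambda_C$ is a measure of concordance of degree one, see \cite{HoKo}. By Hoeffding's covariance formula, $\nu_\kappa$ has the density
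\[
Q'(u)Q'(v)=2\pi\exp\bigl(\tfrac12Q(u)^2+\tfrac12Q(v)^2\bigr).
\]
The function $Q^2$ is symmetric about $\frac12$. It is strictly convex, since its derivative $2\sqrt{2\pi}\,Qe^{Q^2/2}$ is strictly increasing. So the density is even and strictly convex in $z$, and hence strictly increasing in $|z|$. For $0<m<\frac13$ both bounds are therefore attained at the vertex $U$, and they are not attained at $R$ and $T$.

Since $1-\kappa(C)=\frac12\int(Q(u)-Q(v))^2\,d\lambda_C$, the boundary functions are
\begin{align*}
g_\kappa(m)&=-1+\int_{p_m}^{p_m+m}\bigl(Q(u+m)-Q(u)\bigr)^2du,\\
h_\kappa(m)&=1-\frac12\int_{p_m}^{p_m+2m}\bigl(Q(u+m)-Q(u)\bigr)^2du\\
&\qquad-\frac12\int_{p_m}^{p_m+m}\bigl(Q(u+2m)-Q(u)\bigr)^2du .
\end{align*}
\end{example}

\section{Conclusion}

Theorem \ref{th:main} lists everything that Scarsini's axioms imply about the region between $\mu_\infty$ and a single measure of concordance. In particular, the midpoint of the interval of attainable values is never positive. The axioms alone do not make high asymmetry force negative concordance. Within each class of measures, the largest possible value of $h_\kappa(\frac13)$ is as follows:
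\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{|c|ccc|}\hline
\text{degree at most}&1&2&3\\ \hline
\max_\kappa h_\kappa(\frac13)&0&\frac12&1\\ \hline
\end{array}
\]
For comparison, $h_\tau(\frac13)=\frac19$.

We have not classified the regions for measures of a fixed degree. Theorems \ref{th:degree}, \ref{th:beta} and \ref{th:gamma} show that degrees one and two impose conditions beyond \eqref{R1}--\eqref{R3}. By Corollary \ref{cor:poly}, no additional condition that is preserved under uniform limits holds for all finite degrees.

\end{document}
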